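# Adaptive Sampling in Bandits: The Exact Class of Large Deviation Rate Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Tzeng and Proutiere (2023) proved that, under any adaptive bandit algorithm, the sampling proportions and the empirical means jointly obey a large deviation upper bound. Its rate is the maximum of two terms: the rate of static sampling, and the rate of the proportions alone. They conjectured that this maximum is the exact rate. We determine all the rate functions that adaptive sampling can produce, for rewards with finite exponential moments. Every algorithm satisfies a complete Large Deviation Principle (LDP) along subsequences, and a function is the rate function of some algorithm if and only if it satisfies two explicit inequalities. From this we derive the best possible bound under the hypothesis of Wang et al., and an algorithm that attains it. When the rate of the proportions is known on other instances too, the maximum becomes a sum, and a differentiability condition yields a complete LDP. The conjecture is false: for Successive Rejects, it fails on every instance with a unique best arm.

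## 1 Introduction

We consider a learner who spends a budget of $T$ samples on $K\ge2$ arms. The rewards come from a regular one-parameter natural exponential family, parametrized by the mean, which ranges over an open interval $M$. An instance is a vector of means $\mu\in M^K$.

An algorithm chooses each arm using its past observations, the budget $T$, and possibly independent randomness. It is *anytime* if it does not use $T$. After $t$ rounds, arm $k$ has been pulled $N_k(t)$ times and its rewards sum to $S_k(t)$. The allocation $\omega(t)=N(t)/t$ lies in the simplex $\Sigma$. The empirical means are $\hat\mu_k(t)=S_k(t)/N_k(t)$, defined arbitrarily if $N_k(t)=0$.

In fixed-budget best arm identification, errors are rare events for the pair $Z(t)=(\omega(t),\hat\mu(t))$. One therefore wants to know its large deviations.

**The known bound.** Under a static allocation $\omega$, the empirical means have the rate function
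$$\Psi_\mu(\lambda,\omega)=\sum_k\omega_k\,d(\lambda_k,\mu_k),$$
where $d$ is the KL divergence (Glynn and Juneja, 2004). Theorem 1 of Wang et al. (2023) treats any adaptive algorithm for which $\omega(T)$ satisfies an LDP upper bound with rate $I$. It states that, for bounded Borel $\mathcal S$ and Borel $W$,
$$\liminf_{T\to\infty}\frac1T\log\frac1{\mathbb P_\mu[\hat\mu(T)\in\mathcal S,\ \omega(T)\in W]}\ \ge\ \inf_{\omega\in\mathrm{cl}\,W,\ \lambda\in\mathrm{cl}\,\mathcal S}\max\{\Psi_\mu(\lambda,\omega),I(\omega)\}.\tag{1}$$
They conjecture that $\max\{\Psi_\mu,I\}$ is the exact rate whenever $I$ is. They also ask for conditions under which $Z(T)$ satisfies a complete LDP.

**Contributions.**

(a) We characterize the rate functions of adaptive algorithms, both budget-dependent and anytime (Theorem 1). No regularity is required of the algorithm.

(b) Under the hypothesis of (1), we replace the maximum by an explicit variational rate and prove that this rate is optimal for every $I$ (Theorem 2).

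(c) If $I_\nu$ bounds the allocation under each instance $\nu$, we obtain a rate that dominates both the maximum in (1) and the sum $\Psi_\mu(\lambda,\omega)+I_\lambda(\omega)$. It is the exact rate when the $I_\nu$ are exact and differentiable in $\nu$ (Theorem 3).

(d) We settle the conjecture. If the allocation has a nontrivial rate function, the conjecture holds on at most one instance (Corollary 1). For batched elimination, the bound in (b) strictly improves (1), and the rate in (c) is exact (Proposition 1).

## 2 Related Work

The closest work is Wang et al. (2023). Imbens et al. (2025) extend (1) to certain unbounded sets for Gaussian rewards, with the same rate. Chen et al. (2022) prove an LDP for the average reward of a two-armed bandit, with probabilities maximized over all strategies. To our knowledge, no general improvement of the rate in (1) and no description of the attainable rate functions has appeared.

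A second line of work studies error exponents directly. Komiyama et al. (2022) describe the minimax exponent through a game in which KL costs accumulate over batches. We borrow this way of counting costs. Li and Wan (2026) determine when tracking a target allocation forces a zero exponent. Degenne (2023), in special cases, and Goldberger (2026), for all $K\ge3$, show that no algorithm matches the best static allocation on every instance. Wang et al. had derived such a statement from their conjecture, so that conclusion survives its failure.

Our construction uses the projection argument of Blackwell (1956). Condition (F) below resembles the stability conditions of differential games (Krasovskii and Subbotin, 1988), whose link with Blackwell's condition is studied by As Soulaimani et al. (2009). Theorem 3 combines the usual bandit change of measure with the duality behind the Gärtner–Ellis theorem.

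## 3 Large Deviations of Adaptive Sampling Algorithms

### 3.1 Large Deviation Principles

Fix an instance $\mu$ and write $\Psi=\Psi_\mu$. Let $\varphi_k$ be the log-moment generating function of arm $k$. Extend the divergence to all $\lambda\in\mathbb R$ by $d(\lambda,\mu_k)=\sup_q\{q\lambda-\varphi_k(q)\}$. The following assumption is in force everywhere except in Theorem 3(i).

**Assumption 1.** Each $\varphi_k$ is finite on $\mathbb R$.

It covers bounded, Gaussian and Poisson rewards. Under it, $d(\cdot,\mu_k)$ is superlinear, and it is strictly convex and continuous on its domain. That domain is an interval with interior $M$.

**States and costs.** We work with $X(t)=(N(t),S(t))$. For $x=(n,s)\in\mathbb R^{2K}$, let $\tau(x)=\sum_kn_k$, and set
$$\mathcal X_\theta=\{x:n\ge0,\ \tau(x)=\theta\},\qquad\mathcal X=\bigcup_{\theta\in[0,1]}\mathcal X_\theta,\qquad[w,\lambda]=\big(w,(w_k\lambda_k)_k\big).$$
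Thus $X(T)/T=[\omega(T),\hat\mu(T)]$.

For $\nu\in M^K$, let $q_k$ solve $\varphi_k'(q_k)=\nu_k$, and define
$$\ell_\nu(x)=\sum_k\big(q_ks_k-n_k\varphi_k(q_k)\big).$$
For any algorithm, the likelihood ratio of $\mathbb P_\nu$ to $\mathbb P_\mu$ after $t$ rounds is $e^{\ell_\nu(X(t))}$.

Let $c(x)=\sup_\nu\ell_\nu(x)$ if $n\ge0$, and $c(x)=\infty$ otherwise. The cost $c$ is nonnegative, lower semicontinuous (lsc), positively homogeneous and subadditive. With the convention $0\cdot\infty=0$,
$$c[w,\lambda]=\Psi(\lambda,w)\quad(\lambda\in\mathbb R^K),\qquad \ell_\nu[w,\lambda]=\Psi_\mu(\lambda,w)-\Psi_\nu(\lambda,w)\quad(\lambda\in M^K).\tag{2}$$
Taking $q=rs/|s|$ shows that for each $r>0$ there is $b(r)<\infty$ with
$$c(x)\ge r|s|-b(r)\,\tau(x).\tag{3}$$
In particular, $c$ has compact level sets in $\mathcal X$.

**Definition 1.** A sequence $Y_T$ satisfies the *LDP upper bound* with an lsc rate $I\ge0$ if $\liminf_T-\frac1T\log\mathbb P[Y_T\in F]\ge\inf_FI$ for all closed $F$. The LDP is *complete* if also $\limsup_T-\frac1T\log\mathbb P[Y_T\in O]\le\inf_OI$ for all open $O$.

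We use the contraction principle, exponential equivalence, and three further results from Dembo and Zeitouni (1998).

- **Local formula** (Theorem 4.1.18). Under a complete LDP, $I(y)=\lim_{\delta\to0}\liminf_T-\frac1T\log\mathbb P[Y_T\in B(y,\delta)]$. The same holds with $\limsup_T$.
- **Compactness** (Lemma 4.1.23). An exponentially tight sequence in a Polish space has a subsequence satisfying a complete LDP, with a rate that has compact level sets.
- **Mogulskii's theorem** (Section 5.1). Let $W_k^T$ be the polygonal path whose value at $j/T$ is $1/T$ times the sum of the first $j$ rewards of arm $k$. Then $W^T=(W_k^T)_k$ is exponentially tight in the uniform norm and satisfies a complete LDP. The rate is $\sum_k\int_0^1d(f_k',\mu_k)$ for absolutely continuous $f$ with $f(0)=0$, and $\infty$ otherwise.

**Definition 2.** An algorithm *has rate function* $U:\mathcal X\to[0,\infty]$ if the following holds for every $\theta\in[0,1]$ and all integers $t_T\le T$ with $t_T/T\to\theta$. The sequence $X(t_T)/T$ satisfies a complete LDP whose rate is $U$ on $\mathcal X_\theta$ and $\infty$ elsewhere. If this holds along a subsequence of budgets, $U$ is a *limit rate function* of the algorithm.

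Statements about $X$ translate into statements about $Z$. An upper bound with rate $U$ on compact sets gives (1) with $U[\omega,\lambda]$ in place of the maximum. Where all $\omega_k>0$, the map $(\omega,\lambda)\mapsto[\omega,\lambda]$ is a homeomorphism, so the local rates of $X(T)/T$ and $Z(T)$ agree. If $U$ is infinite on the rest of $\mathcal X_1$, a complete LDP transfers to $Z(T)$.

### 3.2 Characterization of the rate functions

**Definition 3.** A function $U:\mathcal X\to[0,\infty]$ is *admissible* if it is lsc, $U(0)=0$, $U\ge c$, and the following two conditions hold whenever $U(x)<\infty$.

- **(P)** For every $\theta\in[0,\tau(x)]$, there is $y\in\mathcal X_\theta$ with
$$U(y)+c(x-y)\le U(x).$$
- **(F)** For every $\lambda\in M^K$ and $0<h\le1-\tau(x)$, there is $w\in\Sigma$ with
$$U(x+h[w,\lambda])\le U(x)+h\Psi(\lambda,w).$$

Condition (P) concerns the past: a state must be reached from an earlier one, and the rewards seen in between must be paid for. Condition (F) concerns the future: if the rewards start to look like $\lambda$, the algorithm must still pull some arms.

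For $J:\mathcal X_1\to[0,\infty]$, the *homogeneous extension* of $J$ is given by $U(\theta x)=\theta J(x)$ for $\theta\in(0,1]$, and by $U=c$ on $\mathcal X_0$.

**Theorem 1.**

(i) For any algorithm, every increasing sequence of budgets has a subsequence along which the algorithm has a rate function. Every limit rate function is admissible.

(ii) Every admissible function is the rate function of some algorithm, along the full sequence of budgets.

(iii) A function $J$ is the rate of a complete LDP for $X(t)/t$ under some anytime algorithm if and only if its homogeneous extension is admissible.

Three remarks precede the proof.

*(a) Removing subsequences.* By (i), an lsc function that lies below every limit rate function gives an LDP upper bound along the full sequence. If the limit rate functions all agree, the LDP is complete along the full sequence. Subsequences cannot be avoided in general (Example 3).

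*(b) Anytime algorithms.* For homogeneous $U\ge c$, condition (P) holds with $y$ proportional to $x$. Only (F) restricts the rate.

*(c) One instance determines all others.* On the event $X(t)/T\in B(x,\delta)$, the likelihood ratio is $e^{T(\ell_\nu(x)+O(\delta))}$. Suppose the algorithm has rate function $U_\mu$ under $\mu$, along some sequence. By the local formula and (i) applied to $\nu$, it has rate function $U_\nu=U_\mu-\ell_\nu$ under $\nu$, along the same sequence. By (2), for $\lambda\in M^K$,
$$U_\nu[\omega,\lambda]=\Psi_\nu(\lambda,\omega)+L(\omega,\lambda),\tag{4}$$
where $L(\omega,\lambda)=U_\lambda[\omega,\lambda]$ does not depend on $\nu$.

### 3.3 Proof of Theorem 1(i)

Parts (ii) and (iii) are proved in Section 4.

*Step 1. Existence.* Let $X^T=(n^T,s^T)$ be the polygonal path with $X^T(t/T)=X(t)/T$. Then $s_k^T=W_k^T\circ n_k^T$, and $n^T$ lies in a fixed compact set of Lipschitz paths. Composition is continuous, so $X^T$ is exponentially tight. Along a subsequence, it satisfies a complete LDP with a rate $\mathcal I$ that has compact level sets.

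Paths of finite rate start at $0$, have nondecreasing counts, and satisfy $\tau(\gamma(\theta))=\theta$. Set
$$U(x)=\inf\{\mathcal I(\gamma):\gamma(\tau(x))=x\}.$$
Then $U(0)=0$, and $U=\infty$ on the rest of $\mathcal X_0$. The set $\{U\le a\}$ is the image of $\{\mathcal I\le a\}\times[0,1]$ under evaluation. It is therefore compact, and $U$ is lsc.

Compact sets of paths are equicontinuous, so $X(t_T)/T$ is exponentially equivalent to $X^T(\theta)$. By contraction, $U$ is a limit rate function. Since the rate of an LDP is unique, every limit rate function arises in this way.

*Step 2. Condition (P).* Let $t=\lfloor\theta T\rfloor$ and $t'=\lfloor\tau(x)T\rfloor$. By contraction, $(X(t),X(t'))/T$ satisfies a complete LDP with some rate $U_2$, and $U(x)=\min_yU_2(y,x)$.

Given the history at round $t$, the variable $e^{\ell_\nu(X(t')-X(t))}$ has mean one. Hence
$$\mathbb P_\mu\Big[\tfrac{X(t)}T\in B(y,\delta),\ \tfrac{X(t')}T\in B(x,\delta)\Big]\le\mathbb P_\mu\Big[\tfrac{X(t)}T\in B(y,\delta)\Big]\,e^{-T(\ell_\nu(x-y)-O(\delta))}.$$
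The local formula gives $U_2(y,x)\ge U(y)+\ell_\nu(x-y)$. When $U_2(y,x)<\infty$, the counts of $x-y$ are nonnegative. Taking the supremum over $\nu$ proves (P). The case $\theta=0$ gives $U\ge c$.

*Step 3. Condition (F).* Let $\theta=\tau(x)$, $t=\lfloor\theta T\rfloor$ and $t'=\lfloor(\theta+h)T\rfloor$. Put $\Delta=X(t')-X(t)$ and $E=\{X(t)/T\in B(x,\delta)\}$. Let $\mathbb Q$ be the law under which the rewards follow $\mu$ up to round $t$ and $\lambda$ afterwards. Up to round $t'$, we have $d\mathbb P_\mu/d\mathbb Q=e^{-\ell_\lambda(\Delta)}$.

After round $t$, each $S_k-\lambda_kN_k$ is a $\mathbb Q$-martingale whose increments have bounded conditional variance. So for large $T$, with conditional probability at least $1/2$, the vector $\Delta/T$ is within $\delta$ of $\{h[w,\lambda]:w\in\Sigma\}$.

Cover this neighborhood by finitely many balls $B(h[w,\lambda],2\delta)$, say $m$ of them. One of them, with $w=w_\delta$, satisfies
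$$\mathbb Q\big[E,\ \Delta/T\in B(h[w_\delta,\lambda],2\delta)\big]\ge\mathbb P_\mu[E]/(2m)$$
for infinitely many $T$. On this event, (2) gives $\ell_\lambda(\Delta)\le T(h\Psi(\lambda,w_\delta)+O(\delta))$. The LDP upper bound at round $t'$ and the lower bound at round $t$ now yield
$$\inf\{U(z):z\in\mathcal X_{\theta+h},\ |z-x-h[w_\delta,\lambda]|\le3\delta\}\le U(x)+h\Psi(\lambda,w_\delta)+O(\delta).$$
Let $\delta\to0$ along a sequence for which $w_\delta$ converges. Lower semicontinuity gives (F). $\square$

### 3.4 The optimal bound from one instance

Let $I:\Sigma\to[0,\infty]$ be lsc with $\min I=0$. Any rate in an LDP upper bound on $\Sigma$ has this property. Define
$$V(n)=\min\{I(\omega):\omega\in\Sigma,\ \omega\ge n\}.$$
This is the rate of the cheapest final allocation still reachable from the counts $n$. The function $V$ is lsc and nondecreasing, and $V(0)=0$.

Let $\Gamma$ be the set of absolutely continuous paths $\gamma=(n,s)$ on $[0,1]$ with $\gamma(0)=0$ and $\dot n\in\Sigma$ almost everywhere. Write $\mathcal A_a^b(\gamma)=\int_a^bc(\dot\gamma)$. For $x\in\mathcal X_\theta$, set
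$$U_I(x)=\inf_{\gamma\in\Gamma:\ \gamma(\theta)=x}\Phi(\gamma,\theta),\qquad\Phi(\gamma,\theta)=\sup_{a\in[0,\theta]}\big\{V(n(a))+\mathcal A_a^\theta(\gamma)\big\}.\tag{5}$$
Keeping only $a=0$ and $a=1$, and using Jensen's inequality, we get
$$U_I[\omega,\lambda]\ge\max\{\Psi(\lambda,\omega),I(\omega)\}.\tag{6}$$
Thus (1) retains only the two endpoints of the supremum in (5).

**Theorem 2.**

(i) If $\omega(T)$ satisfies the LDP upper bound with rate $I$, then $X(T)/T$ satisfies it with rate $U_I$.

(ii) There is an algorithm under which $\omega(T)$ and $X(T)/T$ satisfy complete LDPs with rates $I$ and $U_I$. Hence (i) cannot be improved at any point.

(iii) Inequality (6) is strict if $\omega$ is a local minimizer of $I$, $I(\omega)=\Psi(\lambda,\omega)<\infty$, and $\lambda_k\ne\mu_k$ for all $k$.

(iv) Suppose $I$ is convex, or is the rate of a complete LDP for $\omega(t)$ under an anytime algorithm. Then (6) is an equality, and the algorithm in (ii) can be chosen anytime.

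*Proof.* The integrand $c$ is convex, lsc and superlinear by (3). By Tonelli's semicontinuity and compactness theorem, each $\mathcal A_a^b$ is lsc for uniform convergence, and $\mathcal A_0^1$ has compact level sets in $\Gamma$. Since $c\ge0$, the map $(\gamma,a,b)\mapsto\mathcal A_a^b(\gamma)$ is jointly lsc.

(i) Let $U$ be a limit rate function. The local formula gives $U(\omega,s)\ge I(\omega)$ on $\mathcal X_1$. Condition (F) with $\lambda=\mu$ and $h=1-\tau(x)$ then gives $U(n,s)\ge V(n)$ on all of $\mathcal X$.

Fix $x\in\mathcal X_1$ with $U(x)<\infty$. Applying (P) repeatedly on the grid of step $1/m$ produces a polygonal path $\gamma_m\in\Gamma$ ending at $x$ such that
$$U(\gamma_m(a))+\mathcal A_a^1(\gamma_m)\le U(x)$$
at every grid point $a$. A subsequence of $\gamma_m$ converges uniformly to some $\gamma\in\Gamma$. By lower semicontinuity, $\gamma$ satisfies this inequality for all $a\in[0,1]$. Since $U\ge V$, we get $U_I(x)\le U(x)$. Remark (a) concludes.

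(ii) We check that $U_I$ is admissible. Clearly $U_I(0)=0$ and $U_I\ge c$.

Writing $a=r\theta$ with $r\in[0,1]$ shows that $\Phi$ is jointly lsc. A path can be continued after time $\theta$ at zero cost. So $\{U_I\le u\}$ is the image under evaluation of the compact set $\{(\gamma,\theta):\mathcal A_0^1(\gamma)\le u,\ \Phi(\gamma,\theta)\le u\}$. Thus $U_I$ is lsc and the infimum in (5) is attained.

Let $\gamma$ be optimal for $x=(n,s)\in\mathcal X_\theta$. For $\theta'\le\theta$ and $y=\gamma(\theta')$,
$$U_I(y)+c(x-y)\le\Phi(\gamma,\theta')+\mathcal A_{\theta'}^\theta(\gamma)\le\Phi(\gamma,\theta).$$
This is (P).

For (F), let $\omega^\circ\ge n$ attain $V(n)$, and continue $\gamma$ with velocity $[w,\lambda]$, where $w=(\omega^\circ-n)/(1-\theta)$. Along the continuation, $V$ stays at most $V(n)$. Hence $\Phi$ increases by at most $h\Psi(\lambda,w)$ in time $h$.

By Theorem 1(ii), some algorithm has rate function $U_I$. Its allocation has rate $\min_sU_I(\omega,s)$. This is at least $I(\omega)$, and the path $a\mapsto a[\omega,\mu]$ shows equality.

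(iii) Suppose equality holds in (6), and let $\gamma$ be optimal. Write $\dot\gamma(a)=[w(a),\lambda(a)]$. We have $\mathcal A_0^1(\gamma)\le\Psi(\lambda,\omega)$. By strict convexity, $\lambda_k(a)=\lambda_k$ for almost every $a$ with $w_k(a)>0$. Hence $\mathcal A_a^1(\gamma)>0$ for every $a<1$.

For $a$ close to $1$, every allocation $\omega'\ge n(a)$ is close to $\omega$, so $V(n(a))=I(\omega)$. Therefore $\Phi(\gamma,1)>I(\omega)$, a contradiction.

(iv) Let $\tilde I(\theta\omega)=\theta I(\omega)$ and $\tilde I(0)=0$. In both cases, for all $n\ge0$ and $0<h\le1-\sum_kn_k$, there is $w\in\Sigma$ with $\tilde I(n+hw)\le\tilde I(n)$. If $I$ is convex, take $w$ to be a zero of $I$. In the anytime case, a limit rate function satisfies $\min_sU(n,s)=\tilde I(n)$, and we apply (F) with $\lambda=\mu$.

By subadditivity of $c$, the homogeneous function $\max\{c,\tilde I\}$ is therefore admissible. By Theorem 1(iii), it is the rate function of an anytime algorithm, whose allocation has rate $I$. Part (i), applied to that algorithm, gives the reverse of (6). $\square$

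### 3.5 Several instances and complete LDPs

By Theorem 2(iv), improving (1) for an anytime algorithm with exact $I$ requires more information. The behavior of the allocation on other instances provides it.

Suppose that, under each $\nu\in M^K$, $\omega(T)$ satisfies the LDP upper bound with a rate $I_\nu$. The choice $I_\nu\equiv0$ is always allowed. Define, on $\mathcal X_1$,
$$G(\omega,s)=\sup_{\nu\in M^K}\{I_\nu(\omega)+\ell_\nu(\omega,s)\}.\tag{7}$$
Since $I_\nu\ge0$ and $\ell_\mu=0$, we have $G[\omega,\lambda]\ge\max\{\Psi(\lambda,\omega),I_\mu(\omega)\}$. For $\lambda\in M^K$, the choice $\nu=\lambda$ gives
$$G[\omega,\lambda]\ge\Psi(\lambda,\omega)+I_\lambda(\omega).$$

**Theorem 3.**

(i) Under $\mathbb P_\mu$, the sequence $X(T)/T$ satisfies the upper bound with rate $G$ on compact sets. In particular, (1) holds with $G[\omega,\lambda]$ in place of the maximum. Assumption 1 is not needed here.

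(ii) Suppose every $I_\nu$ is the rate of a complete LDP. Then, for every limit rate function $U$, the function $G(\omega,\cdot)$ is the closed convex envelope of $U(\omega,\cdot)$.

(iii) Suppose in addition that, for each $\omega$, the map $\nu\mapsto I_\nu(\omega)$ is either differentiable or identically infinite. Then $X(T)/T$ satisfies a complete LDP with rate $G$.

*Proof.* (i) For $x=(\omega,s)$, a change of measure gives
$$\mathbb P_\mu[X(T)/T\in B(x,\delta)]\le e^{-T(\ell_\nu(x)-O(\delta))}\,\mathbb P_\nu[\,|\omega(T)-\omega|\le\delta\,].$$
Each $I_\nu$ is lsc. So for any $a<G(x)$, some ball around $x$ has probability at most $e^{-aT}$ for large $T$. A finite cover of the compact set concludes.

(ii) Fix $\omega$ and let $g=U(\omega,\cdot)$. By Remark (c) and contraction,
$$I_\nu(\omega)=\min_s\{g(s)-\ell_\nu(\omega,s)\}=\sum_k\omega_k\varphi_k(q_k)-g^*(q),$$
where $g^*$ is the convex conjugate. The map $\nu\mapsto q$ is a diffeomorphism onto $\mathbb R^K$. Substituting in (7) gives $G(\omega,\cdot)=g^{**}$.

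(iii) By Remark (a), it suffices to show that $g\le g^{**}$. We may assume $g\not\equiv\infty$. Then $g^*$ is finite and differentiable.

Let $s$ lie in the relative interior of the domain of $g^{**}$, and pick $q\in\partial g^{**}(s)$. Then $s=\nabla g^*(q)$. Since $g$ is lsc and superlinear, the supremum defining $g^*(q)$ is attained. Any maximizer is a subgradient of $g^*$ at $q$, so it equals $s$. Hence $g(s)=\langle q,s\rangle-g^*(q)=g^{**}(s)$.

Any other point of the domain can be approached along a segment in the relative interior. Lower semicontinuity of $g$ and convexity of $g^{**}$ give $g\le g^{**}$ there too. $\square$

We say that *the conjecture holds at $\mu$* if, under $\mathbb P_\mu$, the sequences $\omega(T)$ and $Z(T)$ satisfy complete LDPs with rates $I_\mu$ and $\max\{\Psi_\mu,I_\mu\}$.

**Corollary 1.** Suppose that, under some instance $\pi$, the allocation satisfies a complete LDP with $0<I_\pi(\omega)<\infty$ at some $\omega$ with positive entries. Then the conjecture holds on at most one instance.

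*Proof.* Suppose it holds at two instances $\mu\ne\nu$, and take a limit rate function. By (4), for all $\lambda\in M^K$,
$$L(\omega,\lambda)=\big(I_\mu(\omega)-\Psi_\mu(\lambda,\omega)\big)_+=\big(I_\nu(\omega)-\Psi_\nu(\lambda,\omega)\big)_+.$$
Since $I_\pi(\omega)<\infty$, Remark (c) shows that $I_\mu(\omega)$ and $I_\nu(\omega)$ are finite. Taking $\lambda=\mu$ and then $\lambda=\nu$ gives
$$I_\mu(\omega)=\big(I_\nu(\omega)-\Psi_\nu(\mu,\omega)\big)_+,\qquad I_\nu(\omega)=\big(I_\mu(\omega)-\Psi_\mu(\nu,\omega)\big)_+.$$
Both divergences are positive, so both rates vanish. Then $L(\omega,\pi)=0$, and (4) gives $I_\pi(\omega)=0$, a contradiction. $\square$

By Theorem 2(iv), one exceptional instance can occur.

## 4 An Algorithm with a Prescribed Rate Function

### 4.1 The algorithm

Let $U$ be admissible. We first extend it to a function $\bar U$ on $\mathbb R^{2K}$, equal to $\infty$ unless $n\ge0$. If $U$ is homogeneous, we extend it by homogeneity. Otherwise, we set
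$$\bar U(x)=\min_{y\in\mathcal X_1}\{U(y)+c(x-y)\}\qquad\text{for }\tau(x)\ge1.$$
This formula agrees with $U$ on $\mathcal X_1$. It is lsc because $U\ge c$ has compact level sets.

In both cases $\bar U$ is lsc. Moreover, the inequality in (F) holds for all small $h$ at every point where $\bar U$ is finite. For $\tau(x)\ge1$, this follows from scaling in the first case and from subadditivity of $c$ in the second.

Define the closed set
$$\mathcal E=\{(x,u)\in\mathbb R^{2K+1}:u\ge T\bar U(x/T)\}.$$
It is stable under increasing $u$. If $U$ is homogeneous, it does not depend on $T$. For $\lambda$ in the domain of $d(\cdot,\mu_k)$, let $\xi_k(\lambda)=(e_k,\lambda e_k,d(\lambda,\mu_k))$, where $e_k$ is the $k$-th unit vector.

**Lemma 1.** Let $z'$ be a nearest point of $\mathcal E$ to $z$. There is an arm $k$ such that $\langle z-z',\xi_k(\lambda)\rangle\le0$ for all $\lambda$ in the domain of $d(\cdot,\mu_k)$.

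*Proof.* Otherwise, every arm $k$ has some $\lambda_k$ for which the inner product is positive. By continuity we may take $\lambda_k\in M$. By (F), for all small $h$ there is $w\in\Sigma$ with $z'+hT\sum_kw_k\xi_k(\lambda_k)\in\mathcal E$. The squared distance from this point to $z$ is
$$|z-z'|^2-2hT\sum_kw_k\langle z-z',\xi_k(\lambda_k)\rangle+O(h^2).$$
For small $h$ this is less than $|z-z'|^2$, a contradiction. $\square$

In (F), the allocation $w$ may depend on $\lambda$. The point of Lemma 1 is that an arm can be chosen without knowing $\lambda$.

The algorithm works in batches. Batch $j$ has length $j$ and ends at round $t_j=j(j+1)/2$. The algorithm keeps a *credit* $C_j$, which measures how unlikely its history is under $\mu$. It explores at random while $z_j=(X(t_j),C_j)$ is close to $\mathcal E$, and steers back otherwise. Write $D_j=\mathrm{dist}(z_j,\mathcal E)$.

> **Algorithm 1.** Input: $U$, and a nondecreasing tolerance $\rho\ge0$ with $\rho(v)=o(v)$ as $v\to\infty$.
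>
> Draw $C_0$ from the exponential law of mean one. For $j=1,2,\dots$, until the budget is spent:
>
> 1. If $D_{j-1}\le\rho(C_0)$, choose $k$ uniformly at random.
> 2. Otherwise, choose the first arm $k$ given by Lemma 1 for $z_{j-1}$ and its lexicographically smallest nearest point.
> 3. Pull arm $k$ exactly $j$ times, and let $\hat\lambda_j$ be the mean of these rewards.
> 4. Set $C_j=C_{j-1}+j\,d(\hat\lambda_j,\mu_k)$, so that $z_j=z_{j-1}+j\,\xi_k(\hat\lambda_j)$.

Here $\mu$ is a design parameter. The algorithm can be run on any instance, and Remark (c) gives its rate function there.

### 4.2 Analysis of the algorithm

We need two estimates, both proved in the appendix.

**Lemma 2.**

(a) For $\beta\in(0,1)$, we have $\mathbb P_\mu[C_j>u]\le(2/(1-\beta))^{j+1}e^{-\beta u}$.

(b) For every $\varepsilon>0$ there is $\kappa$, independent of $T$, such that almost surely $D_j\le\rho(C_0)+\kappa j^{3/2}+\varepsilon C_j$ for all $j$.

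The *free run* is the variant of Algorithm 1 that always chooses its arm uniformly at random. It does not involve $\rho$. Let $i(\theta)$ be the largest $j$ with $t_j\le\theta T$. Then $i(\theta)\le\sqrt{2T}$ and $t_{i(\theta)}/T\to\theta$.

**Lemma 3.** Let $x\in\mathcal X_\theta$ and $u>U(x)$, and write $i=i(\theta)$. For every $\delta>0$, the event
$$E_T(\delta)=\Big\{C_0\ge(u-U(x))T,\quad\max_{j\le i}D_j\le\delta T,\quad|X(t_i)/T-x|\le\delta\Big\}$$
has probability at least $e^{-uT-o(T)}$ in the free run.

*Proof of Theorem 1(ii) and (iii).*

*Step 1. Choice of $\rho$.* Let $\mathcal D$ be a countable dense subset of $\{(x,u):x\in\mathcal X,\ U(x)<u\}$. Fix $(x,u)\in\mathcal D$. A diagonal argument in Lemma 3 gives $\delta_T\to0$ such that $E_T(\delta_T)$ still has probability at least $e^{-uT-o(T)}$. With $\max\emptyset=0$, the function
$$r(v)=\max\{\delta_TT:(u-U(x))T\le v\}$$
is nondecreasing and $o(v)$.

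List these functions as $r_1,r_2,\dots$. Choose $v_m\uparrow\infty$ such that $\max_{l\le m}r_l(v)\le v/m$ for $v\ge v_m$. Let $\rho=\max_{l\le m}r_l$ on $[v_m,v_{m+1})$, and $\rho=0$ before $v_1$. Then $\rho$ is nondecreasing, is $o(v)$, and eventually dominates each $r_l$.

Let $U'$ be any limit rate function of Algorithm 1 with this tolerance. By Remark (a), it suffices to show that $U'=U$.

*Step 2. $U'\le U$.* Couple Algorithm 1 and the free run through the same $C_0$, random arms and reward sequences. Let $(x,u)\in\mathcal D$. For large $T$, on $E_T(\delta_T)$ the free run satisfies
$$D_j\le\delta_TT\le\rho\big((u-U(x))T\big)\le\rho(C_0)\qquad\text{for all }j\le i.$$
So the two runs coincide up to batch $i$. The local formula gives $U'(x)\le u$. Since $\mathcal D$ is dense and $U'$ is lsc, $U'\le U$.

*Step 3. $U'\ge U$.* Let $x\in\mathcal X_\theta$, $i=i(\theta)$ and $0<a'<a<U(x)$. Choose $\delta$ such that $\bar U>a$ on $B(x,2\delta)$.

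Suppose that $X(t_i)/T\in B(x,\delta)$ and $C_i\le a'T$. Then $D_i\ge T\min\{\delta,a-a'\}$. On the other hand, Lemma 2(b) gives
$$D_i\le\rho(a'T)+\kappa(2T)^{3/4}+\varepsilon a'T.$$
For $\varepsilon$ small and $T$ large, these two bounds are incompatible. By Lemma 2(a),
$$\mathbb P_\mu[X(t_i)/T\in B(x,\delta)]\le\mathbb P_\mu[C_i>a'T]\le e^{-\beta a'T+O(\sqrt T)}.$$
Hence $U'(x)\ge\beta a'$. Letting $\beta\uparrow1$ and $a'\uparrow U(x)$ proves (ii).

*Step 4. Anytime algorithms.* If $U$ is homogeneous, neither $\mathcal E$ nor $\rho$ depends on $T$, so Algorithm 1 is anytime.

Conversely, suppose $X(t)/t$ satisfies a complete LDP with rate $J$ under an anytime algorithm. If $t_T/T\to\theta>0$, rescaling shows that $X(t_T)/T$ has local rate $\theta J(\cdot/\theta)$. So every limit rate function is the homogeneous extension of $J$, which is admissible by (i). This proves (iii). $\square$

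## 5 Elimination Algorithms and Examples

A *batched elimination* algorithm has $R\ge2$ phases. It is specified by numbers $0=b_0<\dots<b_R$ and $K=K_1>\dots>K_R\ge1$ with $\sum_rK_r(b_r-b_{r-1})=1$.

In phase $r$, the $K_r$ arms of the candidate set $\mathcal C_r$ are sampled until each has $b_rT+O(1)$ pulls. For $r<R$, the $K_{r+1}$ candidates with the highest empirical means form $\mathcal C_{r+1}$. This class contains Successive Rejects with $K\ge3$ (Audibert et al., 2010) and the adaptive designs of Imbens et al. (2025).

Each sequence $\mathcal C=(\mathcal C_r)_r$ gives a distinct limiting allocation $\omega^{\mathcal C}$, with positive entries. For $k\in\mathcal C_r$, let $y_{k,r}$ denote the mean of arm $k$ in phase $r$. Summing over these pairs, set
$$H_\nu(y)=\sum_{k,r}(b_r-b_{r-1})\,d(y_{k,r},\nu_k),\qquad s_k(y)=\sum_r(b_r-b_{r-1})\,y_{k,r}.$$
Let $\mathcal K$ be the polyhedral cone of vectors $y$ for which, at each elimination, the retained arms have empirical means at least those of the discarded arms.

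**Proposition 1.** Under batched elimination, $Z(T)$ satisfies a complete LDP with rate $G[\omega,\lambda]$, where $G$ is given by (7) with the exact allocation rates. This rate is infinite unless $\omega$ is some $\omega^{\mathcal C}$, and
$$G(\omega^{\mathcal C},s)=\min\{H_\mu(y):y\in\mathcal K,\ s(y)=s\}.\tag{8}$$
On every instance with a unique best arm, (6) with $I=I_\mu$ is strict at some point, and the conjecture fails.

*Proof.* Regard $y$ as the means of disjoint blocks of the reward sequences. By Cramér's theorem, it satisfies a complete LDP with rate $H_\nu$ under $\nu$.

The event that $\mathcal C$ occurs lies between $\{y\in\mathcal K^\circ\}$ and $\{y\in\mathcal K\}$, where $\mathcal K^\circ$ is defined by strict inequalities. The set $\mathcal K^\circ$ contains the point $y_{k,r}=\lambda_k^\circ$ for any $\lambda^\circ\in M^K$ strictly ordered according to $\mathcal C$. By convexity, the infima of $H_\nu$ over $\mathcal K^\circ$ and $\mathcal K$ agree. So the allocation satisfies a complete LDP, with $I_\nu(\omega^{\mathcal C})=\min_{\mathcal K}H_\nu$ and $I_\nu=\infty$ elsewhere.

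Let $g(s)$ be the right side of (8). It is lsc, superlinear and strictly convex on its domain, so $g^*$ is finite and differentiable. Since $H_\nu(y)=H_\mu(y)-\ell_\nu(\omega^{\mathcal C},s(y))$,
$$I_\nu(\omega^{\mathcal C})=\sum_k\omega_k^{\mathcal C}\varphi_k(q_k)-g^*(q).$$
Theorem 3(iii) applies, and $G(\omega^{\mathcal C},\cdot)=g^{**}=g$.

Finally, let $\mathcal C$ discard the best arm after the first phase, and choose $\lambda^\circ$ with $\lambda_k^\circ\ne\mu_k$ for all $k$. Then
$$0<I_\mu(\omega^{\mathcal C})\le\Psi(\lambda^\circ,\omega^{\mathcal C}).$$
Some $\lambda$ on the segment from $\mu$ to $\lambda^\circ$ therefore satisfies $\Psi(\lambda,\omega^{\mathcal C})=I_\mu(\omega^{\mathcal C})$. The point $\omega^{\mathcal C}$ is isolated in the domain of $I_\mu$, so Theorem 2(iii) applies. $\square$

**Example 1.** Take Successive Rejects with three Gaussian arms of variance one and $\mu=(1,0,0)$. Here $b_1=1/4$ and $b_2=3/8$. Consider the event that arm 1 does not have the largest of the three final empirical means. By symmetry, suppose that arm 2 overtakes it. Formula (8) gives the following lower bounds on the cost.

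| Discarded arm | Lower bound |
|---|---|
| 3 | $\min_a\{\frac3{16}(1-a)^2+\frac3{16}a^2\}=3/32$ |
| 2 | $\min_a\{\frac3{16}(1-a)^2+\frac18a^2+\frac18a^2\}=3/28$ |
| 1 | $\min_a\{\frac18(1-a)^2+\frac3{16}a^2+\frac18a^2\}=5/56$ |

The last value is attained at $y_{1,1}=y_{2,1}=y_{2,2}=y_{3,1}=2/7$ and $y_{3,2}=0$. Raising $y_{2,2}$ slightly makes the overtaking strict. The exact exponent is thus $5/56\approx0.089$.

With the exact allocation rate, the maximum in (1) gives only $3/40=0.075$. So the conjecture also fails in its weaker form, which concerns $\hat\mu(T)$ alone.

**Example 2.** Let each arm be drawn uniformly and independently in every round. This algorithm is anytime. By Sanov's theorem, $I_\nu(\omega)=\sum_k\omega_k\log(K\omega_k)$ for all $\nu$. By Theorem 3(iii), the exact rate is the sum $\Psi+I$.

**Example 3.** The differentiability condition in Theorem 3(iii) cannot simply be dropped. Take two Gaussian arms of variance one. Pull arm 1 for $\lfloor T/2\rfloor$ rounds, and let $y$ be the mean observed. Switch to arm 2 for all remaining rounds with probability $1/2$ if $|y|\ge1$, and with probability $e^{-a_TT}/2$ if $|y|<1$. Otherwise keep pulling arm 1. Let $a_T=1$ for even $T$ and $a_T=2$ for odd $T$.

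Under every $\nu$, the allocation satisfies a complete LDP with
$$I_\nu(1,0)=0,\qquad I_\nu(\tfrac12,\tfrac12)=(1-|\nu_1|)_+^2/4.$$
However, the local rate at $\omega=(\frac12,\frac12)$ and $\lambda=(0,\nu_2)$ alternates between $\nu_1^2/4+1$ and $\nu_1^2/4+2$. Hence $Z(T)$ satisfies no complete LDP.

## 6 Conclusion

Conditions (P) and (F) describe exactly the large deviations that adaptive sampling can generate. They give the optimal form of the bound of Wang et al. under its original hypothesis. Information from other instances turns the maximum into a sum, and gives the exact rate under a differentiability condition.

Three questions remain. (i) Theorems 1 and 2 use Assumption 1, so for exponential or gamma rewards we have only Theorem 3(i). (ii) Algorithm 1 is randomized and serves as an existence proof. We do not know which admissible functions arise from deterministic algorithms. (iii) We have not computed the rate function of the Continuous Rejects algorithms of Wang et al., which would be a step toward their exact error exponents.

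## References

- S. As Soulaimani, M. Quincampoix and S. Sorin (2009). Repeated games and qualitative differential games: approachability and comparison of strategies. *SIAM J. Control Optim.* 48, 2461–2479.
- J.-Y. Audibert, S. Bubeck and R. Munos (2010). Best arm identification in multi-armed bandits. *COLT*.
- D. Blackwell (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6, 1–8.
- Z. Chen, S. Feng and G. Zhang (2022). Strategy-driven limit theorems associated bandit problems. arXiv:2204.04442.
- R. Degenne (2023). On the existence of a complexity in fixed budget bandit identification. *COLT*.
- A. Dembo and O. Zeitouni (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.
- P. Glynn and S. Juneja (2004). A large deviations perspective on ordinal optimization. *Winter Simulation Conference*.
- M. Goldberger (2026). Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.
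- G. Imbens, C. Qin and S. Wager (2025). Admissibility of completely randomized trials: a large-deviation approach. arXiv:2506.05329.
- J. Komiyama, T. Tsuchiya and J. Honda (2022). Minimax optimal algorithms for fixed-budget best arm identification. *NeurIPS*.
- N. N. Krasovskii and A. I. Subbotin (1988). *Game-Theoretical Control Problems*. Springer.
- Z. Li and Y. Wan (2026). Large deviations in ranking and selection: limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669.
- P.-A. Wang, R.-C. Tzeng and A. Proutiere (2023). Best arm identification with fixed budget: a large deviation perspective. *NeurIPS*. arXiv:2312.12137.

## Appendix: Technical lemmas for Theorem 1(ii)

### A.1 Proof of Lemma 2

(a) Condition on the past and on the arm chosen for batch $j$. By Chernoff's bound, the increment $C_j-C_{j-1}$ exceeds $v$ with probability at most $2e^{-v}$. It is therefore finite almost surely. Its conditional exponential moment of order $\beta$ is at most
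$$1+\frac{2\beta}{1-\beta}\le\frac2{1-\beta}.$$
The same bound holds for $C_0$. Markov's inequality concludes.

(b) By superlinearity, the set of $\lambda$ with $\sqrt{1+\lambda^2}>\varepsilon d(\lambda,\mu_k)$ is bounded, and $d(\cdot,\mu_k)$ is bounded on it. Choose $\kappa$ such that $|\xi_k(\lambda)|\le\kappa$ on this set, for all $k$. We prove by induction that
$$D_j\le\rho(C_0)+\varepsilon C_j+\kappa\Big(\sum_{l\le j}l^2\Big)^{1/2}.$$
This implies (b). It holds for $j=0$, since $D_0=0$. For the induction step there are three cases.

1. Suppose $|\xi_k(\hat\lambda_j)|>\kappa$. Increasing the credit does not increase the distance to $\mathcal E$. Hence
$$D_j\le D_{j-1}+j\sqrt{1+\hat\lambda_j^2}\le D_{j-1}+\varepsilon(C_j-C_{j-1}).$$
2. Suppose $|\xi_k(\hat\lambda_j)|\le\kappa$ and the arm was chosen at random. Then $D_j\le\rho(C_0)+\kappa j$.
3. Suppose $|\xi_k(\hat\lambda_j)|\le\kappa$ and the arm was chosen by Lemma 1, with nearest point $z'$. Then
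$$D_j^2\le|z_j-z'|^2\le D_{j-1}^2+\kappa^2j^2.$$
We conclude with the inequality $\sqrt{(a+b)^2+e^2}\le a+\sqrt{b^2+e^2}$, valid for $a,b\ge0$. $\square$

### A.2 Proof of Lemma 3

*Step 1. A chain leading to $x$.* Fix an integer $m$. Applying (P) backwards from $x^m=x$ gives points $x^l\in\mathcal X_{l\theta/m}$, with $x^0=0$, such that
$$U(x^{l-1})+c_l\le U(x^l),\qquad\text{where }c_l=c(x^l-x^{l-1}).$$
Put $u_0=u-\sum_lc_l$. Summing these inequalities gives
$$u_0\ge u-U(x),\qquad U(x^l)\le u_0+\sum_{p\le l}c_p.\tag{9}$$
Each step has duration at most $1/m$ and cost at most $u$. By (3), we can take $m$ so large that $|x^l-x^{l-1}|\le\delta/3$ for all $l$.

Let $\gamma=(n,s)$ be the polygonal path on $[0,\theta]$ through these points. Since each $c_l$ is finite, $s_k$ is constant on any segment where $n_k$ is. Hence $s_k=f_k\circ n_k$ for a piecewise linear $f_k$. Extend $f_k$ to $[0,1]$ with slope $\mu_k$. Then
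$$\sum_k\int_0^1d(f_k',\mu_k)=\sum_lc_l.$$

*Step 2. An event on which the free run follows the chain.* Consider the deterministic schedule that assigns batch $j\le i$ to an arm maximizing $Tn_k(t_{j-1}/T)-N_k(t_{j-1})$. These deficits sum to zero, so the chosen arm has a nonnegative deficit. No arm is then ever ahead of its target by more than $\sqrt{2T}$. It follows that
$$|N_k(t_j)-Tn_k(t_j/T)|\le K\sqrt{2T}.$$

For $\eta>0$, consider three independent events:

- $C_0\ge u_0T$, which has probability $e^{-u_0T}$;
- the random arms follow the schedule, which has probability at least $K^{-\sqrt{2T}}$;
- $\max_k\|W_k^T-f_k\|_\infty<\eta$, which has probability at least $e^{-T\sum_lc_l-o(T)}$ by Mogulskii's theorem.

Their intersection has probability at least $e^{-uT-o(T)}$. Since each $f_k$ is Lipschitz, on this intersection
$$\max_{j\le i}|X(t_j)/T-\gamma(t_j/T)|\le\sqrt K\,\eta+o(1).\tag{10}$$

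*Step 3. The intersection lies in $E_T(\delta)$ for small $\eta$ and large $T$.* The conditions on $C_0$ and $X(t_i)$ follow from (9) and (10). It remains to bound $D_j$.

Let $j_l=i(l\theta/m)$. Each batch adds to the credit exactly the cost $c$ of its increment of $X$. By subadditivity,
$$C_{j_l}-C_{j_{l-1}}\ge c\big(X(t_{j_l})-X(t_{j_{l-1}})\big).$$
By (10) and the lower semicontinuity of $c$, the right side is at least $T(c_l-\delta/(3m))$ for all $l$, once $\eta$ is small and $T$ is large.

Take $j\le i$, and let $l$ be the largest index with $j_l\le j$. By (9),
$$C_j\ge T\big(U(x^l)-\delta/3\big).$$
By (10) and the choice of $m$, we also have $|X(t_j)/T-x^l|\le2\delta/3$. Since $(Tx^l,v)\in\mathcal E$ for every $v\ge TU(x^l)$, we conclude that $D_j\le\delta T$. $\square$
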